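# Fifth Order Is the Privacy Limit of One-Shot Shapley Scoring in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under secure aggregation, a federated client can approximate its Shapley value from two local evaluations, with error cubic in the update size $\varepsilon$. We ask how much more accuracy is possible if every client may send one further message of any kind, but the updates must stay hidden. The limit is fifth order. One secure sum of model-sized vectors gives certified error $O(\varepsilon^5)$ and does not permit reconstruction of the updates. In contrast, every one-shot protocol with error $o(\varepsilon^5)$ lets the server and two clients reconstruct all the other updates, up to their order, with vanishing relative error. Randomization, shared keys and encryption do not prevent this. The threshold holds for generic smooth utilities, and for multinomial logistic regression on almost every sufficiently large evaluation set, provided the model dimension is large relative to the number of clients.

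## 1 Introduction

A cross-silo federated learning (FL) consortium often makes two promises to its members: their updates will stay confidential, and their rewards will reflect their contributions. Secure aggregation serves the first promise by releasing only the sum of the updates (Bonawitz et al., 2017). The Shapley value serves the second (Shapley, 1953), but it is defined through the partial sums that secure aggregation hides.

Existing private scores use the two partial sums a client can form itself: its own update, and the aggregate without it (Pejó et al., 2021; Jaramillo Velez et al., 2026). Anonymous (2026) shows that the midpoint of the two resulting marginal gains differs from Shapley at cubic order in the update size, and that these measurements allow no better order. That lower bound concerns one measurement policy. A consortium could ask its clients to send something else. *How accurate can Shapley scores become before they give the updates away?* We study this question for one-shot protocols, in which each client sends a single message after the aggregate is released. We place no restriction on the content or length of that message.

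The answer depends on which moments of the updates a score must encode. Through fourth order, a client needs only one contraction of their second moment, a vector of the size of the model. At fifth order, its Shapley value responds to the second and third moments in many more directions, and those two moments determine linearly independent vectors. Two colluding clients can measure this response offline, by moving part of one's update to the other and recomputing the score.

**Our contribution.** We determine the order of accuracy at which one-shot scoring stops being private.

- We correct the midpoint with one additional secure sum and certify fifth-order error (Thm. 2). In the logistic protocol of Anonymous (2026), the certified radius shrinks by a factor above 100.
- This protocol does not permit reconstruction while three clients remain honest (Prop. 3). The one vector it discloses is also disclosed, asymptotically, by every one-shot protocol that beats cubic error (Prop. 4).
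- Under an explicit condition on the utility's fifth derivative, any one-shot protocol with error $\delta$ lets the server and two clients reconstruct the other updates with relative error $O(\delta/\varepsilon^5)$ (Thm. 6). This is the main result.
- We verify the condition for generic utilities and for multinomial logistic regression (Thm. 7). For these utilities, the threshold is exactly fifth order (Cor. 8).

## 2 Related work

**Contribution scoring under secure aggregation.** Anonymous (2026) is the closest work, and we use its game, its scaling and its remainder formula for the midpoint. Its lower bound fixes the observation and constructs a polynomial utility. Ours ranges over all one-shot protocols and applies to a standard loss. Zheng et al. (2023) compute Shapley values with interactive cryptographic protocols, which fall outside our model.

**Higher-order approximation.** Wang et al. (2025) give closed-form Shapley values for first- and second-order expansions of a training step. Uribarri & Matakos (2026) correct the midpoint to obtain exactness through interaction order four, using $n^2+n+2$ coalitions that include every pair. Our correction rests on the same quadrature idea but forms no additional coalition model. Power-sum formulas for Shapley values of polynomial games appear in Khani & Assent (2026).

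**Leakage and reconstruction.** Shapley explanations can reveal the input being explained (Luo et al., 2022). In non-interactive secure computation, corrupted parties can reevaluate the output on inputs of their choice and so learn the *residual function* (Halevi et al., 2011; Beimel et al., 2014). Our replay step is this known attack. What we determine is the accuracy at which the residual Shapley function identifies the honest updates. We also use the classical recovery of independent vectors from two moments (see Anandkumar et al., 2014), and a dimension count modeled on the finite witness theorem of Amir et al. (2023).

## 3 Preliminaries and Problem Setup

**Fixed-update game.** A round has $n$ clients and starts from a checkpoint $\theta\in\mathbb R^d$. Client $i$ contributes the weighted update $\varepsilon z_i$, where $\|z_i\|<1$ in the Euclidean norm. We call $z=(z_i)_i$ a *profile* and write $Z=\sum_i z_i$. The utility $F$ is $C^5$ near the closed ball of radius $n\varepsilon$ about $\theta$, and a coalition $S$ has worth

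$$v(S)=F\Big(\theta+\varepsilon\sum_{i\in S}z_i\Big)-F(\theta).$$

The *public information* is $(F,\theta,\varepsilon,n,Z)$. In asymptotic statements, $\varepsilon\to0$ with $F,\theta,n$ fixed.

**Shapley value and midpoint.** Let $S_t$ contain each client $j\ne i$ independently with probability $t$. Owen's formula (Owen, 1972) expresses the Shapley value as

$$\phi_i(z)=\int_0^1 f_i(t)\,dt,\qquad f_i(t)=\mathbb E\big[v(S_t\cup\{i\})-v(S_t)\big].\tag{1}$$

Client $i$ can compute the *midpoint* $\Psi_i^{1/2}=(f_i(0)+f_i(1))/2$ without communicating. Let $a_j\ge\|z_j\|$, and let $L_k$ bound the operator norm of $D^kF$ on the convex hull of the coalition models. Anonymous (2026, Thm. 7) certifies the midpoint with radius

$$\frac{L_3\varepsilon^3}{6}\,a_i\sum_{j<k,\ j,k\ne i}a_ja_k.\tag{2}$$

**Scoring protocols.** We allow arbitrary messages and arbitrary prior setup.

**Definition 1.** In a *one-shot protocol*, the server and the clients hold random keys whose joint law depends only on the public information. Each client sends the server one message, computed from its update and key. The server computes replies from these messages and its own key. Client $i$ computes its score $\widehat\phi_i$ from its reply, update and key. All these maps are measurable and may depend on the public information. The *error* of the protocol is

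$$\delta=\sup_z\max_i\mathbb E|\widehat\phi_i-\phi_i(z)|.$$

Some clients may collude with the server. They follow the protocol, and their *view* consists of the public information, all messages, the server's key, and their own updates and keys. We write $u=(u_1,\dots,u_h)$ for the vectors $z_j$ of the $h$ remaining, *honest*, clients. Reconstruction error is measured by

$$\operatorname{dist}(u,u')=\min_{\pi}\Big(\sum_j\|u_j-u'_{\pi(j)}\|^2\Big)^{1/2},$$

where $\pi$ ranges over permutations. Since the actual updates are $\varepsilon u_j$, this error is relative to the update scale.

**Moments.** We identify a vector $x$ with the linear polynomial $\langle x,\cdot\rangle$, so that vectors can be multiplied. The moments of $u$ are $M_k=M_k(u)=\sum_j u_j^k$. A symmetric $k$-linear form $T$ acts linearly on homogeneous polynomials of degree $k$ through $T[x_1\cdots x_k]=T[x_1,\dots,x_k]$.

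## 4 What one more secure sum achieves

In this section we construct a one-shot protocol with fifth-order error (Sec. 4.1) and describe what it discloses (Sec. 4.2).

### 4.1 Fifth-order error and certified intervals

The leading error of the midpoint is a sum over pairs of other clients. Twice the sum over pairs is the square of their total update minus the sum of their squared updates. The total is already known, so only the squares need to be aggregated. Define

$$c=\theta+\varepsilon Z/2,\qquad g_j=D^3F(c)[z_j,z_j,\cdot]\in\mathbb R^d,\qquad G=\sum_{j=1}^n g_j.$$

The clients compute $G$ by secure summation. For definiteness, their keys are uniform elements of $(\mathbb R/B\mathbb Z)^d$ conditioned to sum to zero, where $B=2n\|D^3F(c)\|+1$. Client $j$ sends $g_j$ plus its key. Every coordinate of $G$ lies in $(-B/2,B/2)$, so the server recovers $G$ and announces it. Client $i$ then computes the *corrected midpoint*

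$$\Psi_i^\ast=\Psi_i^{1/2}-\frac{\varepsilon^3}{12}\Big(D^3F(c)[z_i,Z-z_i,Z-z_i]-\langle G-g_i,z_i\rangle\Big).\tag{3}$$

**Theorem 2.** *Let $A=\sum_l a_l$. For every profile and every client,*

$$|\Psi_i^\ast-\phi_i|\le\frac{L_5\varepsilon^5}{240}\Big(A^2+4\sum_l a_l^2\Big)\,a_i\sum_{j<k,\ j,k\ne i}a_ja_k.$$

The proof is in App. A.1. Taking the third derivative at the center $c$ cancels the quartic error along with the cubic one.

This radius is at most $L_5\varepsilon^2A^2/(8L_3)$ times the radius (2). The logistic protocol of Anonymous (2026) has $\varepsilon=0.5$, $A=0.2$ and $L_3=1/\sqrt2$, and App. A.2 shows that $L_5=7/\sqrt2$ is valid there. The ratio of the radii is therefore at most $7/800$, whatever the client weights.

### 4.2 The updates remain hidden

The protocol releases $d$ numbers beyond the aggregate. They depend on the honest updates only through $M_1$ and $M_2$, so the updates can be mixed with one another without detection. Let $s(u)=\min_{\|\lambda\|=1}\|\sum_j\lambda_ju_j\|$, which is positive when the $u_j$ are linearly independent.

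**Proposition 3.** *Fix the colluders' updates, and suppose that $h\ge3$ and $\sum_j\|u_j\|^2<1$. Under the protocol of Sec. 4.1, the law of the view depends on $u$ only through $Z$ and $G$. It is unchanged when $u$ is replaced by $(\sum_kO_{jk}u_k)_j$ for any orthogonal matrix $O$ with $O\mathbf 1=\mathbf 1$.*

*In particular, let $u_j'=2M_1/h-u_j$. Any vector $y$ computed from the view satisfies*

$$\max_{w\in\{u,u'\}}\mathbb E\min_j\|y-w_j\|\ \ge\ s(u)\sqrt{\tfrac12-\tfrac1h}.$$

The proof is in App. A.3. The bound does not shrink with $\varepsilon$, and it holds even for an attacker content to locate any one honest update.

## 5 What accurate scores reveal

We now consider an arbitrary one-shot protocol with $n\ge4$ and let clients 1 and 2 collude with the server. Thus $h=n-2$ and $u=(z_3,\dots,z_n)$. We first show that disclosing $G$ is unavoidable below cubic error (Sec. 5.1), and then that error below fifth order discloses $u$ (Sec. 5.2).

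### 5.1 Replaying the protocol

Let $b=(z_1+z_2)/2$. Whenever $\|b\pm x\|<1$, the profile $(b+x,b-x,u)$ has the same public information as the true one. With the same keys, the honest clients would have sent the same messages. The colluders can therefore recompute their own two messages, the server's reply, and the score $Y(x)$ that client 1 would have obtained. We call this a *replay*. By Definition 1,

$$\mathbb E\,|Y(x)-\phi_1(b+x,b-x,u)|\le\delta.\tag{4}$$

Replays involve no contact with the honest clients. If the server merely announces sums of client vectors, the two clients can even replay without it, by replacing their own summands.

**Proposition 4.** *For every profile there is a constant $C$ such that, for all small $\varepsilon$ and every one-shot protocol with error $\delta$, the colluders can compute $\widehat G$ with*

$$\mathbb E\|\widehat G-G\|\le C(\delta/\varepsilon^3+\varepsilon).$$

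The proof is in App. B.1. Thus any improvement on the cubic order already costs the disclosure that suffices for fifth order.

### 5.2 Why fifth-order terms expose the updates

**Example.** Take $d=1$, $\theta=b=0$ and $F(y)=y^5/120$, with three honest updates summing to zero. The calculation in App. B.1 gives

$$\varepsilon^{-5}\phi_1(x,-x,u)=\frac{x^5}{120}+\frac{M_2}{72}x^3+\frac{M_3}{360}x^2+(\text{a multiple of }x).$$

Six replays with error $o(\varepsilon^5)$ recover $M_2$ and $M_3$ up to $o(1)$. The honest updates are the roots of $\lambda^3-\frac12M_2\lambda-\frac13M_3$.

For a general utility, put $T=D^5F(\theta)$. Replays then measure the polynomial

$$\sigma_u(x)=\frac1{72}T[x^3M_2]+\frac1{720}T\big[x^2(2M_3-3M_1M_2)\big].\tag{5}$$

The next definition asks that this polynomial identify $u$, both globally and to first order.

**Definition 5.** The utility *separates* $u$ if the following hold.

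1. If $M_1(u')=M_1(u)$ and $\sigma_{u'}=\sigma_u$, then $u'$ is a permutation of $u$.
2. If $\sum_j\dot u_j=0$ and $\frac{d}{d\tau}\sigma_{u+\tau\dot u}\big|_{\tau=0}=0$, then $\dot u=0$.

**Theorem 6.** *There is an attack that makes at most $24nd$ replays and returns an estimate $\widehat u$ with the following guarantee. For every profile whose honest part $u$ is separated, there are constants $C,\varepsilon_0>0$, independent of the protocol, such that*

$$\mathbb E\operatorname{dist}(\widehat u,u)\le C\,\frac{\delta}{\varepsilon^5}$$

*for every $\varepsilon\le\varepsilon_0$ and every one-shot protocol with error $\delta$.*

The proof is in App. B.3. The attack replays six points on each of $4hd+1$ lines, extracts (5) by interpolation, and returns the best-fitting profile. The bound has no additive Taylor error, so an exact protocol reveals the updates exactly.

## 6 The threshold for generic and logistic utilities

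It remains to show that separation occurs. Besides generic utilities, we treat logistic regression with classes $0,\dots,K$ and $p$ features, with class 0 as the reference. The parameter is a matrix $\Theta\in\mathbb R^{K\times p}$, so $d=Kp$. On evaluation examples $(\xi_l,y_l)_{l\le N}$, negative cross-entropy is

$$F(\Theta)=\frac1N\sum_{l=1}^N\big((\Theta\xi_l)_{y_l}-\ell(\Theta\xi_l)\big),\qquad \ell(r)=\log\Big(1+\sum_{k=1}^Ke^{r_k}\Big),\tag{6}$$

with the convention $(\Theta\xi)_0=0$. "Almost every" refers to Lebesgue measure.

**Theorem 7.**

*(a) Let $d\ge4n$. For almost every symmetric 5-linear form $T$, each utility with $D^5F(\theta)=T$ separates every linearly independent $u$.*

*(b) Let $p\ge4nK$ and $N\ge4nd$, and fix a checkpoint $\theta$ of rank $K$. For almost every $(\xi_1,\dots,\xi_N)$ and all labels, the utility (6) separates every $u$ for which $u_1^\top a,\dots,u_h^\top a$ are linearly independent for some $a\in\mathbb R^K$.*

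The proof is in App. C. In both parts, almost every $u$ qualifies. The exceptional set of utilities does not depend on $u$.

Separation requires size conditions of this kind. For fixed $M_1$, the polynomial $\sigma_u$ is determined by $M_2$ and one quadratic form, so the second condition of Definition 5 forces $(h-1)d\le d(d+1)$. For binary logistic regression, it is determined by the $2N$ numbers $\sum_j\langle u_j,\xi_l\rangle^k$ with $k=2,3$, which forces $N\ge(h-1)d/2$.

Consider a family of one-shot protocols, one for each small $\varepsilon$. We say that it *exposes the updates* if the server and two clients have an attack with $\mathbb E\operatorname{dist}(\widehat u,u)\to0$ for almost every profile.

**Corollary 8.** *Let $n\ge5$ and let the utility be as in either part of Thm. 7. Every family with error $o(\varepsilon^5)$ exposes the updates. The corrected midpoint has error $O(\varepsilon^5)$ and does not expose them.*

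*Proof.* The first claim combines Thms. 6 and 7, and the error bound is Thm. 2. The reflection $u\mapsto u'$ in Prop. 3 preserves Lebesgue measure and the ball $\sum_j\|u_j\|^2<1$. An attack that succeeded almost everywhere would therefore succeed at both $u$ and $u'$ for some $z_1,z_2$ and some $u$ in this ball with $s(u)>0$. Prop. 3, applied to $y=\widehat u_1$, rules this out. □

## 7 Conclusion

One-shot Shapley scoring has three regimes. Cubic error requires no disclosure beyond the aggregate. Beating it discloses one model-sized vector, and that vector suffices for fifth-order error. For generic and logistic utilities of sufficient size, beating fifth order discloses every honest update to the server and two clients.

**Limitations.** Reconstruction recovers the updates without their owners' names. We do not estimate the constants in Thm. 6, claim that its final fit is efficient, or test it experimentally. Prop. 3 is a guarantee against reconstruction rather than differential privacy, and publishing the scores would release one more number per client. The one-shot restriction matters: interactive protocols with correlated keys can securely compute any finite functionality against semi-honest parties (Ishai et al., 2013). Our result shows when such interaction, or additional trust, becomes necessary.

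## A Accuracy and privacy of the corrected midpoint

### A.1 The fifth-order certificate

*Proof of Theorem 2.* We write the midpoint's error as an average of third derivatives at a random model whose mean is $c$. As in Anonymous (2026, App. B), two integrations by parts in (1) give

$$\Psi_i^{1/2}-\phi_i=\frac12\int_0^1t(1-t)f_i''(t)\,dt,\qquad f_i''(t)=2\sum_{j<k,\ j,k\ne i}\mathbb E\big[\Delta_i\Delta_j\Delta_kv(S_t\setminus\{j,k\})\big],$$

where $\Delta_jv(S)=v(S\cup\{j\})-v(S)$. Each third difference is the integral of $D^3F$ over the parallelepiped spanned by the three updates.

Fix $j,k$ and draw $t$ with density $6t(1-t)$, which has mean $1/2$ and variance $1/20$. Given $t$, draw independent variables $\beta_1,\dots,\beta_n$, uniform on $[0,1]$ at indices $i,j,k$ and Bernoulli$(t)$ elsewhere. Put $X_{jk}=\theta+\varepsilon\sum_l\beta_lz_l$. Then

$$\Psi_i^{1/2}-\phi_i=\frac{\varepsilon^3}{6}\sum_{j<k,\ j,k\ne i}\mathbb E\,D^3F(X_{jk})[z_iz_jz_k].\tag{7}$$

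Since $(Z-z_i)^2-\sum_{j\ne i}z_j^2=2\sum_{j<k,\ j,k\ne i}z_jz_k$, the correction in (3) is the right side of (7) with every $X_{jk}$ replaced by $c$.

Each $\beta_l$ has mean $1/2$ and variance at most $1/4$, and distinct ones have covariance $0$ or $1/20$. Hence

$$\mathbb EX_{jk}=c,\qquad \mathbb E\|X_{jk}-c\|^2\le\frac{\varepsilon^2}{20}\Big(A^2+4\sum_la_l^2\Big).$$

Expand $y\mapsto D^3F(y)[z_iz_jz_k]$ to first order at $c$. The linear term has mean zero, and the remainder is at most $\frac12L_5a_ia_ja_k\|y-c\|^2$ in absolute value. Substitution into (7) proves the bound. □

### A.2 The logistic constant

Consider features of norm at most one and a parameter direction of unit Frobenius norm. The induced direction in logit space has norm at most one, so its entries lie in an interval of length $\sqrt2$. The fifth directional derivative of log-sum-exp is the fifth cumulant $\mu_5-10\mu_3\mu_2$ of a random variable taking these entries as values.

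Its central moments satisfy $\mu_2\le1/2$, $|\mu_3|\le\sqrt2\mu_2$ and $|\mu_5|\le2\sqrt2\mu_2$. The cumulant is therefore at most $\sqrt2+5/\sqrt2=7/\sqrt2$ in absolute value. A symmetric multilinear form on a Euclidean space attains its operator norm at equal arguments (Banach, 1938), so $L_5=7/\sqrt2$ is valid.

### A.3 Indistinguishable profiles

*Proof of Proposition 3.* Given the colluders' keys, the honest keys are uniform subject to their sum. The honest messages are therefore uniform subject to their own sum, which is determined by $G$ and the colluders' data. This proves the first claim.

An orthogonal $O$ with $O\mathbf 1=\mathbf 1$ preserves $M_1$, $M_2$ and $\sum_j\|u_j\|^2$. The mixed vectors thus form a valid profile with the same $Z$, $c$ and $G$.

The reflection corresponds to $O=\frac2h\mathbf 1\mathbf 1^\top-I$. The difference $u_j-u_k'$ is the combination of $u_1,\dots,u_h$ with coefficient vector $e_j+e_k-\frac2h\mathbf 1$, whose squared norm is at least $2-4/h$. Consequently every $y$ satisfies

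$$\min_j\|y-u_j\|+\min_k\|y-u'_k\|\ge s(u)\sqrt{2-4/h}.$$

The law of $y$ is the same under both profiles. Taking expectations shows that one of the two expected errors is at least half the right side. □

## B Reconstruction from replays

### B.1 The Shapley value along a replay line

Let $P$ be the degree-five Taylor polynomial of $F$ at $\theta$, and let $\phi^P$ be the Shapley value computed with utility $P$. Call a quantity *known* if it depends on $u$ only through $M_1=Z-2b$.

**Lemma 9 (Replay expansion).** *For fixed $x$, the function $\tau\mapsto\phi_1^P(b+\tau x,b-\tau x,u)$ is a polynomial of degree at most five. Up to known terms, its quadratic and cubic coefficients sum to $\varepsilon^5\sigma_u(x)$, and its linear coefficient is $\frac{\varepsilon^3}{12}D^3F(\theta)[xM_2]+O(\varepsilon^4)$.*

*Proof.* Define a linear functional $\mathcal L$ on formal power series by letting it act as $\varepsilon^kD^kF(\theta)$ in degree $k\le5$ and as zero in higher degrees. Then $P(\theta+\varepsilon y)=\mathcal L(e^y)$, and (1) becomes

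$$\phi_1^P=\int_0^1\mathcal L\Big((e^{z_1}-1)\prod_{j\ne1}(1-t+te^{z_j})\Big)dt.$$

The factors of the two colluders multiply to

$$(e^{b+\tau x}-1)(1-t+te^{b-\tau x})=e^b\big((1-t)e^{\tau x}-te^{-\tau x}\big)+te^{2b}-(1-t).$$

Put $H_t=e^b\prod_j(1-t+te^{u_j})$. Each power $\tau^k$ comes with $x^k$, so the degree in $\tau$ is at most five. The coefficients of $\tau$, $\tau^2$ and $\tau^3$ are

$$\int_0^1\mathcal L(xH_t)\,dt,\qquad \frac12\int_0^1(1-2t)\mathcal L(x^2H_t)\,dt,\qquad \frac16\int_0^1\mathcal L(x^3H_t)\,dt.$$

Write $\kappa=t(1-t)$. From $\log(1-t+te^y)=ty+\kappa y^2/2+\kappa(1-2t)y^3/6+\cdots$ we obtain, modulo terms of degree at least four,

$$H_t=e^{b+tM_1}+\frac\kappa2M_2+\frac\kappa2(b+tM_1)M_2+\frac{\kappa(1-2t)}6M_3.$$

The first term is known. The omitted terms contribute nothing to the quadratic and cubic coefficients, because $\mathcal L$ vanishes above degree five. The required integrals over $[0,1]$ are

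$$\int\kappa=\frac16,\qquad\int(1-2t)\kappa=0,\qquad\int(1-2t)t\kappa=-\frac1{60},\qquad\int(1-2t)^2\kappa=\frac1{30}.$$

Up to known terms, the cubic coefficient is thus $\varepsilon^5T[x^3M_2]/72$, and the quadratic coefficient is $\varepsilon^5T[x^2(M_3/360-M_1M_2/240)]$. Their sum is $\varepsilon^5\sigma_u(x)$. In the linear coefficient, the only term of degree at most three that is not known is $xM_2/12$. □

*Proof of Proposition 4.* For each coordinate vector $x$, replay six fixed points $\tau x$ and interpolate to estimate the linear coefficient in $\tau$. By (4), the protocol contributes expected error $O(\delta)$. Replacing $F$ by $P$ contributes $o(\varepsilon^5)$.

Subtract the known term in Lemma 9 and multiply by $12/\varepsilon^3$. This estimates the vector $D^3F(\theta)[M_2,\cdot]$ with expected error $O(\delta/\varepsilon^3+\varepsilon)$. Since $D^3F(c)-D^3F(\theta)=O(\varepsilon)$, adding $g_1+g_2$ gives the required $\widehat G$. □

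### B.2 A dimension count

The next lemma serves both to choose the replay lines and to prove separation. It adapts the finite witness idea to a situation in which only the sum of the witnesses' values is available.

**Lemma 10 (Generic sums).** *Let $\gamma:\mathbb R^R\times\mathbb R^q\to\mathbb R^D$ be real-analytic. Let $W$ be the set of $w$ for which the vectors $\gamma(w,\xi)$, $\xi\in\mathbb R^q$, span a space of dimension at least $R+2$. If $N\ge2R+1$, then for almost every $(\xi_1,\dots,\xi_N)$,*

$$\sum_{l=1}^N\gamma(w,\xi_l)\ne0\qquad\text{for all }w\in W.$$

*Proof.* We cover the zeros by countably many manifolds of small dimension. Let

$$J_l=[D_\xi\gamma(w,\xi_1)\ \cdots\ D_\xi\gamma(w,\xi_l)],$$

and let $J_0$ have rank zero. Let $\mathcal F$ be the countable family of functions of $(w,\xi_1,\dots,\xi_N)$ consisting of the components of the sum, the minors of $J_N$, and their partial derivatives of all orders.

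For any $R+1$ members of $\mathcal F$, the common zeros at which their gradients are independent form a manifold of dimension $qN-1$, possibly empty. Its projection to $\mathbb R^{qN}$ is null. It therefore suffices to place each zero of the sum with $w\in W$ on one of these manifolds. Fix such a point.

If $\operatorname{rank}J_N\ge R+1$, some $R+1$ components of the sum have independent gradients, and we are done.

Otherwise, at least $N-R\ge R+1$ indices $l$ satisfy $\operatorname{rank}J_l=\operatorname{rank}J_{l-1}$. Fix such an index and call the common rank $\rho\le R$. As $\xi$ varies, the columns of $D_\xi\gamma(w,\xi)$ span a space of dimension at least $R+1$, because that space contains every $\gamma(w,\xi)-\gamma(w,0)$. Some other value of $\xi_l$ therefore raises the rank of $J_l$.

Hence some $(\rho+1)$-minor of $J_l$ vanishes at our point but is not identically zero as a function of $\xi_l$ alone. By analyticity, it vanishes to finite order in $\xi_l$. One of its $\xi_l$-derivatives $\nu_l\in\mathcal F$, possibly of order zero, then vanishes at the point and has a nonzero $\xi_l$-gradient there.

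The function $\nu_l$ does not depend on $\xi_{l'}$ for $l'>l$. The gradients of these $R+1$ or more functions are thus block triangular, and so independent. □

### B.3 Proof of the reconstruction bound

*Proof of Theorem 6.* We choose finitely many lines, define the attack, and show that its measurements have a Lipschitz inverse at $u$.

*Choice of lines.* Let $R=2hd$ and $J=2R+1$. Consider two families of polynomials in $x$, indexed by $w=(u,u')\in\mathbb R^R$: the differences $\sigma_{u'}-\sigma_u$, and the derivatives $\frac d{d\tau}\sigma_{u+\tau u'}|_{\tau=0}$. For either family $(p_w)$, apply Lemma 10 to

$$\gamma(w,x)=p_w(x)\,\big(1,\langle e_1,x\rangle,\dots,\langle e_1,x\rangle^{R+1}\big).$$

When $p_w\ne0$, these $R+2$ components are linearly independent functions, so $w\in W$. We obtain points $x_1,\dots,x_J$, depending only on $T$ and $h$, such that no nonzero member of either family vanishes at all of them.

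*The attack.* Choose six distinct numbers $\tau_r$ with $\|b\pm\tau_rx_l\|<1$ for all $r,l$. Choose weights $\alpha_r$ such that $\sum_r\alpha_rp(\tau_r)$ is the sum of the quadratic and cubic coefficients of every polynomial $p$ of degree at most five. On the compact convex set

$$\mathcal U=\Big\{u':\|u_j'\|\le1\text{ for all }j,\ \ \sum_ju_j'=Z-2b\Big\},$$

define

$$\Lambda_\varepsilon(u')=\Big(\varepsilon^{-5}\sum_r\alpha_r\,\phi_1(b+\tau_rx_l,\,b-\tau_rx_l,\,u')\Big)_{l\le J}.$$

The colluders can evaluate this map, since $F$ is public. They form $\widehat\Lambda$ by the same formula with the replays $Y(\tau_rx_l)$ in place of the Shapley values, which takes $6J\le24nd$ replays. They return the lexicographically first minimizer $\widehat u$ of $\|\widehat\Lambda-\Lambda_\varepsilon(\cdot)\|$ over $\mathcal U$. Since $u\in\mathcal U$, the triangle inequality and (4) give

$$\mathbb E\|\Lambda_\varepsilon(\widehat u)-\Lambda_\varepsilon(u)\|\le2\,\mathbb E\|\widehat\Lambda-\Lambda_\varepsilon(u)\|\le2J\sum_r|\alpha_r|\,\frac{\delta}{\varepsilon^5}.\tag{8}$$

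No independence between replays is used.

*Stability of the limiting map.* Put $\Lambda_0(u')=(\sigma_{u'}(x_l))_{l\le J}$. We claim that some $\eta>0$ satisfies

$$\|\Lambda_0(u')-\Lambda_0(u)\|\ge\eta\operatorname{dist}(u',u)\qquad\text{for all }u'\in\mathcal U.\tag{9}$$

Otherwise there is a sequence $u^{(k)}\in\mathcal U$, at positive distance from $u$, along which the left side divided by the distance tends to zero. Since $\Lambda_0$ is invariant under permutations, we may relabel so that $\operatorname{dist}(u^{(k)},u)=\|u^{(k)}-u\|$. Pass to a convergent subsequence.

The limit has the same $\Lambda_0$ as $u$, hence the same $\sigma$ by the choice of lines. By the first separation condition it is a permutation of $u$, so $\|u^{(k)}-u\|\to0$. Along a further subsequence, $(u^{(k)}-u)/\|u^{(k)}-u\|$ converges to a unit vector $\dot u$ with $\sum_j\dot u_j=0$ and $D\Lambda_0(u)\dot u=0$. By the choice of lines, this contradicts the second separation condition.

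*Stability at positive scale.* By linearity of the Shapley value and Lemma 9, on $\mathcal U$ we have

$$\Lambda_\varepsilon=\Lambda_0+\text{constant}+E_\varepsilon,$$

where $E_\varepsilon$ is the contribution of $F-P$. Since $F$ is $C^5$, we have $\nabla(F-P)(\theta+y)=o(\|y\|^4)$. Every coalition worth for the utility $F-P$ thus has gradient $o(\varepsilon^5)$ in $u'$, uniformly on $\mathcal U$.

It follows that $E_\varepsilon$ has Lipschitz constant $o(1)$. It is invariant under permutations, so the same holds with respect to $\operatorname{dist}$. For all small $\varepsilon$, inequality (9) therefore holds for $\Lambda_\varepsilon$ with $\eta/2$ in place of $\eta$. Combining this with (8) proves the theorem with $C=4J\sum_r|\alpha_r|/\eta$. □

## C Utilities that separate

### C.1 Two moments determine independent vectors

The following fact is classical. We include a proof for completeness.

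**Lemma 11 (Moment identification).** *Let $u_1,\dots,u_h$ be linearly independent. If $u'=(u_1',\dots,u_h')$ has the same $M_2$ and $M_3$ as $u$, then it is a permutation of $u$. If $\sum_ju_j^2\dot u_j=0$, then $\dot u=0$.*

*Proof.* After an invertible linear change of coordinates, $u_j=e_j$. Equality of second moments then makes $u'$ an orthonormal basis of $\operatorname{span}(e_1,\dots,e_h)$. Evaluating both third moments at $u_k'$ gives $\sum_j\langle e_j,u_k'\rangle^3=1$. A unit vector satisfies this only if it is one of the $e_j$, which proves the first claim.

The second hypothesis says that $\sum_jy_j^2\langle\dot u_j,y\rangle=0$ for all $y$. No cubic monomial is divisible by the squares of two different variables, so each summand vanishes. □

### C.2 Generic utilities

Write $Q_2=M_2$ and $Q_3=2M_3-3M_1M_2$, and keep $R=2hd$. Consider four families of homogeneous polynomials $C_w$, indexed by $w=(u,u')\in\mathbb R^R$:

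$$Q_k(u')-Q_k(u)\qquad\text{and}\qquad\frac d{d\tau}Q_k(u+\tau u')\Big|_{\tau=0},\qquad k=2,3.\tag{10}$$

Say that $T$ *annihilates* a polynomial $C$ of degree $k$ if $T[Cx^{5-k}]=0$ for all $x$. The two terms of (5) have different degrees in $x$. The hypothesis of the first separation condition therefore implies that $T$ annihilates both differences in (10). The hypothesis of the second implies that it annihilates both derivatives, with $u'=\dot u$.

*Proof of Theorem 7(a).* For each family in (10), let $\gamma(w,\xi)$ be the polynomial $x\mapsto\xi[C_wx^{5-k}]$, where $\xi$ ranges over symmetric 5-linear forms. If $C_w\ne0$, multiplication by $C_w$ is injective, so its adjoint $\xi\mapsto\gamma(w,\xi)$ is onto. The target has dimension at least $d(d+1)/2\ge2nd\ge R+2$.

Apply Lemma 10 to $2R+1$ independent standard Gaussian forms. Their sum is a nondegenerate Gaussian form, so almost every $T$ annihilates no nonzero member of (10).

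For such a $T$, the hypothesis of the first separation condition gives equality of $M_1$, $Q_2$ and $Q_3$, hence of $M_2$ and $M_3$. The hypothesis of the second makes the derivatives of $M_1$, $Q_2$ and $Q_3$ vanish, hence also the derivative $3\sum_ju_j^2\dot u_j$ of $M_3$. Lemma 11 finishes both cases. □

### C.3 Multinomial logistic regression

*Proof of Theorem 7(b).* We show that $T$ detects every member of (10) that is nonzero on rank-one matrices, and then apply Lemma 11 to projections of the updates.

For a polynomial $C$ on $\mathbb R^{K\times p}$, put $C^\xi(a)=C(a\xi^\top)$. This substitution replaces each matrix factor $X$ of $C$ by the vector $X\xi$. The label terms in (6) are linear, so for each family in (10),

$$T[C_wX^{5-k}]=-\frac1N\sum_{l=1}^N\gamma(w,\xi_l)(X),\qquad \gamma(w,\xi)(X)=D^5\ell(\theta\xi)\big[C_w^\xi\,(X\xi)^{5-k}\big].$$

The map $\gamma$ is analytic, with values in the space of forms of degree $5-k$ in $X$.

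*A nonvanishing coefficient.* Fix $w$ such that $C_w^\xi\ne0$ for some $\xi$. With $\mathbf 1\in\mathbb R^K$ the all-ones vector, set

$$\psi(r,\xi)=D^5\ell(r)\big[C_w^\xi\,\mathbf 1^{5-k}\big].$$

We claim that $\psi(\theta\xi,\xi)$ is not identically zero. The product $(1+\sum_je^{r_j})^5\psi(r,\xi)$ is a finite sum $\sum_\alpha p_\alpha(\xi)e^{\langle\alpha,r\rangle}$ with polynomial coefficients. Since $\theta$ has rank $K$, the vectors $\theta^\top\alpha$ are distinct. Exponentials with distinct exponents are linearly independent over polynomials. Thus $\psi(\theta\xi,\xi)\equiv0$ would force every $p_\alpha$ to vanish, and so $\psi(r,\xi)=0$ for all $r$ and $\xi$.

On the region $\sum_je^{r_j}<1$, the logarithmic series gives

$$\ell(r)=\sum_{\alpha\in\mathbb N^K\setminus\{0\}}c_\alpha e^{\langle\alpha,r\rangle},\qquad c_\alpha=\frac{(-1)^{|\alpha|-1}(|\alpha|-1)!}{\alpha!}\ne0.$$

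The coefficient of $e^{\langle\alpha,r\rangle}$ in $\psi$ is therefore $c_\alpha|\alpha|^{5-k}C_w^\xi(\alpha)$. If $\psi$ vanished identically, uniqueness of power series in $(e^{r_j})_j$ would make every $C_w^\xi$ vanish on $\mathbb N^K\setminus\{0\}$, hence everywhere. This contradiction proves the claim.

*The dimension count.* Restricting $\gamma(w,\xi)$ to matrices $X=\mathbf 1y^\top$ gives $\psi(\theta\xi,\xi)\langle y,\xi\rangle^{5-k}$. The scalar factor is nonzero on a nonempty open set of $\xi$, so these restrictions span all forms of degree $5-k$ in $y\in\mathbb R^p$. That space has dimension at least $p(p+1)/2\ge2nKp\ge R+2$.

Since $N\ge4nd\ge2R+1$, Lemma 10 applies. For almost every choice of features, each member of (10) annihilated by $T$ vanishes on all matrices $a\xi^\top$.

*Recovering the matrices.* Write $u^\top a=(u_j^\top a)_j$. Then $Q_k(u)(a\xi^\top)=Q_k(u^\top a)(\xi)$. The vectors $u_j^\top a$ are independent for some $a$, hence for almost every $a$.

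Under the hypothesis of the first separation condition, $u^\top a$ and $u'^\top a$ have the same $M_1$, $Q_2$ and $Q_3$ for every $a$. By Lemma 11, they agree up to a permutation for almost every $a$. One permutation $\pi$ must serve on a set of positive measure. The equations $(u'_j-u_{\pi(j)})^\top a=0$ are linear in $a$, so they hold for all $a$. Thus $u_j'=u_{\pi(j)}$ for every $j$.

Under the hypothesis of the second condition, the same substitution gives $\sum_j(u_j^\top a)^2(\dot u_j^\top a)=0$ as a polynomial on $\mathbb R^p$, for every $a$. Lemma 11 yields $\dot u_j^\top a=0$ for almost every $a$, and hence $\dot u=0$. □
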